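# HOW MANY LIKELIHOOD EVALUATIONS DOES A STUDENT'S t MIXTURE NEED? LARGE-SAMPLE LIMITS OF BAYESIAN OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bayesian Optimization (BO) has been proposed for computing the maximum likelihood estimator (MLE) of a finite mixture from log-likelihood values alone, with guarantees as the number $T$ of evaluations tends to infinity. We ask what any such method can achieve when $T$ is fixed and the sample size $n$ grows. We consider well-specified mixtures of $k\ge2$ Student's t distributions with $D$ unknown parameters and a fixed compact search space. The degrees of freedom are either shared, or free with a designated heaviest-tailed component of positive weight. For a true parameter drawn uniformly from the search space, we prove that every adaptive randomized algorithm with exact evaluations has log-likelihood regret of order at least $n$ if $T\le D-1$, at least $1$ if $T\le2D$, and at least $n^{1-j}$ if $T\le(j+1)D-35j^{3/2}\sqrt D$ with $j\ge2$. Conversely, $j(D+1)$ evaluations give regret $O_P(n^{1-j})$, and one evaluation fewer does so with positive probability. Thus $D$ and $2D+1$ are exactly the budgets at which consistency and asymptotic equivalence to the MLE become possible with positive probability. For $T=\lfloor\tau D\rfloor$ with $\tau$ not an integer and $D$ large, the optimal regret has order $n^{1-\lfloor\tau\rfloor}$.

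## 1 INTRODUCTION

Mixtures of Student's t distributions are a standard model for clustering heavy-tailed data. Their likelihood is not concave, so local methods such as Expectation–Maximization can miss its global maximum.

Anonymous (n.d.) proposes to treat the log-likelihood as a black box and to maximize it with Bayesian Optimization (BO). That paper argues that the resulting estimates converge to the maximum likelihood estimator (MLE) as the number $T$ of evaluations tends to infinity, and it derives a clustering guarantee from this. It recommends taking $T$ as large as possible. Since every evaluation is a pass over the data, one would like to know how small $T$ could be with the best kernel, the best acquisition function, or a different method altogether.

In this work, we answer this question for large i.i.d. samples from a Student's t mixture with $D$ parameters, on the search spaces of Assumption 1 below. The best achievable error falls in steps, and each step costs about $D$ evaluations. For a true parameter drawn uniformly from the search space, no algorithm is consistent with fewer than $D$ evaluations, and none is asymptotically equivalent to the MLE with fewer than $2D+1$. Both budgets succeed with positive probability, and one more evaluation makes that probability one. Each later step divides the log-likelihood regret by $n$. We locate any fixed later step up to $O(\sqrt D)$ evaluations.

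Our main contribution is the lower bound. It concerns typical samples from the model, and it allows exact real-valued answers, adaptivity, randomization and unlimited computation. The matching algorithm combines classical ingredients, namely a random design and Fisher scoring.

Section 2 recalls the model and earlier work. Section 3 gives the algorithm and both bounds. Section 4 works out the thresholds in a small example, and Section 5 lists open questions. All proofs are in Appendix A.

**Notations** For nonnegative random sequences, $A_n\lesssim_P B_n$ means $\lim_{C\to\infty}\limsup_n\mathbb P(A_n>CB_n)=0$. We write $\operatorname{Leb}$ for Lebesgue measure, $\sigma_l$ for the $l$-th largest singular value, and $\partial_v$ for the derivative with respect to the parameter in direction $v$. A *relabeling* permutes the mixture components, and $\operatorname{dist}$ is the Euclidean distance minimized over relabelings. Constants $C$ never depend on $n$.

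## 2 BACKGROUND

### 2.1 Finite Mixture Models

Let $k\ge2$ and $d\ge1$, and let $f(\cdot\,;\mu,\Sigma,\nu)$ be the Student's t density on $\mathbb R^d$. We write the mixture as
$$M_\theta(x)=\sum_{a=1}^k\pi_af(x;\mu_a,\Sigma_a,\nu_a)=\sum_{a=1}^kw_aQ_a(x)^{-\alpha_a}.\tag{1}$$
Here $\alpha_a=(\nu_a+d)/2$, and $Q_a$ is the multiple of $\nu_a+(x-\mu_a)^\top\Sigma_a^{-1}(x-\mu_a)$ with $Q_a(0)=1$. We call such quadratics *admissible*. The vector $\theta\in\mathbb R^D$ lists $\pi_1,\dots,\pi_{k-1}$ and the unknown locations, shapes and degrees of freedom. We consider two models.

- In the **shared** model, $\nu_1=\dots=\nu_k$ and $D=k(d(d+3)/2+1)$.
- In the **free** model, each component has its own $\nu_a$ and $D=k(d(d+3)/2+2)-1$.

**Parameter Estimation.** One scoring step turns a $\sqrt n$-consistent estimator into one that is asymptotically equivalent to the MLE (Le Cam, 1956). Robinson (1988) and Andrews (2002) quantify the gain from further steps, and Cheng (2010) counts the iterations needed in semiparametric models. These works analyze particular iterations from a given starting point. They do not bound what other algorithms could do.

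### 2.2 Bayesian Optimization

A BO algorithm fits a surrogate to the values observed so far and uses it to choose the next point. We discuss (a) its guarantees, (b) known lower bounds, and (c) a difficulty caused by exact values.

**(a) Guarantees.** Regret bounds for BO, such as those of Srinivas et al. (2012), assume that the objective is drawn from a Gaussian process or lies in a reproducing kernel Hilbert space. They do not use the fact that a log-likelihood is a sum of i.i.d. terms.

**(b) Lower Bounds.** Bounds for derivative-free optimization use noisy answers (Jamieson et al., 2012) or specially constructed objectives. For exact values, Zhang et al. (2026) show that randomized algorithms need order $D^2/\log D$ evaluations to minimize Lipschitz convex functions to high accuracy. Statistical query bounds for mixtures (Diakonikolas et al., 2017) let an adversary perturb each answer. In our setting the objective is prescribed and its values are exact, and we know of no earlier lower bound that applies.

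**(c) Exact Values.** Counting equations does not even show that $D$ evaluations are necessary. Krieg et al. (2024) locate any vector of $\mathbb R^D$ to arbitrary precision with $\lceil\log_2D\rceil+1$ adaptive continuous measurements. A lower bound must therefore use the structure of the likelihood.

## 3 COMPUTING THE MLE FROM FEW EVALUATIONS

### 3.1 Problem Formulation

Let $X_1,\dots,X_n$ be i.i.d. from $M_{\theta^*}$, and let $L(\vartheta)=\sum_i\log M_\vartheta(X_i)$.

**Assumption 1** (Search space). *The set $\tilde\Theta$ does not depend on the data or on $n$. It is compact, with nonempty interior and Lebesgue-null boundary, and it lies in the following convex set $\Omega$. In the shared model, $\Omega$ is the whole parameter space, zero weights included. In the free model, $\Omega=\{\pi_1>0,\ \nu_1<\min_{a\ge2}\nu_a\}$.*

**Algorithms.** A *$T$-evaluation algorithm* chooses $\vartheta_1,\dots,\vartheta_T\in\tilde\Theta$ in turn, receives each $L(\vartheta_t)$ exactly, and returns $\hat\theta\in\tilde\Theta$. Every choice is a Borel function of $n$, a random seed and the earlier answers. This includes the algorithm of Anonymous (n.d.) on $\tilde\Theta$, with any kernel, acquisition function and rule for fitting hyperparameters.

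**Regret.** Let $\theta^{\rm MLE}$ maximize $L$ on $\tilde\Theta$. The regret is $r_n=L(\theta^{\rm MLE})-L(\hat\theta)$.

Call $\theta^*\in\tilde\Theta$ *regular* if its weights are positive, its $Q_a$ are distinct, and none of its relabelings lies on the boundary of $\tilde\Theta$. Almost every point of $\tilde\Theta$ is regular. At a regular point,
$$n\operatorname{dist}(\hat\theta,\theta^{\rm MLE})^2\ \lesssim_P\ r_n\ \lesssim_P\ n\operatorname{dist}(\hat\theta,\theta^{\rm MLE})^2.\tag{2}$$
Hence $\hat\theta$ is consistent exactly when $r_n=o_P(n)$, and asymptotically equivalent to the MLE exactly when $r_n=o_P(1)$.

### 3.2 Algorithm and Practical Considerations

Let $\mathcal L(\theta,\vartheta)=\mathbb E_\theta\log M_\vartheta(X)$, and let $I(\theta)$ be the Fisher information. Neither depends on the data.

> **Algorithm 1: Random design followed by scoring**
>
> 1. **Input:** an integer $j\ge1$. Set $h=n^{-j}$.
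> 2. Draw $\vartheta_1,\dots,\vartheta_{D+1}$ independently and uniformly from $\tilde\Theta$, and evaluate $L$ there.
> 3. Set $\hat\theta\in\arg\min_{\theta\in\tilde\Theta}\sum_t\big(L(\vartheta_t)/n-\mathcal L(\theta,\vartheta_t)\big)^2$.
> 4. **Repeat $j-1$ times:** compute $g_l=(L(\hat\theta+he_l)-L(\hat\theta))/h$ for $l\le D$, and replace $\hat\theta$ by $\hat\theta+(nI(\hat\theta))^{-1}g$.
> 5. **Return** $\hat\theta$.

The algorithm stops early if a point would leave $\tilde\Theta$ or if $I(\hat\theta)$ is singular. It uses at most $j(D+1)$ evaluations. Line 2 follows the principle that a few generic analytic measurements identify a parameter (Sontag, 2002), and line 4 is the classical multi-step estimator.

**Computational cost.** We count only evaluations of $L$. Line 3 is a nonconvex problem, like the maximization of an acquisition function, and we make no claim about its running time.

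### 3.3 Theoretical Guarantees

Throughout, the model, $\tilde\Theta$ and $T$ are fixed while $n\to\infty$.

**Proposition 1.** *Suppose that Assumption 1 holds, $\theta^*$ is regular and $j\ge1$. Then Algorithm 1 satisfies $r_n\lesssim_Pn^{1-j}$. A variant with $j(D+1)-1$ evaluations satisfies the same bound for every seed in a set of positive probability, which depends on $\theta^*$ but not on $n$.*

In particular, $D+1$ evaluations suffice for clustering: the rule $\hat z_i=\arg\max_a\hat\pi_af(X_i;\hat\mu_a,\hat\Sigma_a,\hat\nu_a)$ agrees with the Bayes rule on a fraction $1-o_P(1)$ of the sample. The next proposition is our main result.

**Proposition 2.** *Suppose that Assumption 1 holds and that $\theta^*$ is uniform on $\tilde\Theta$. Every $T$-evaluation algorithm satisfies*
$$\lim_{\delta\to0}\ \limsup_{n\to\infty}\ \mathbb P\big(r_n\le\delta\,n^{1-j}\big)=0$$
*in each of the following cases:*

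*(a) $j=0$ and $T\le D-1$;*

*(b) $j=1$ and $T\le2D$;*

*(c) $j\ge2$ is an integer and $T\le(j+1)D-35j^{3/2}\sqrt D$.*

Because the limit is zero, an algorithm cannot beat these rates even on a small set of parameters of positive measure, or with a small fixed probability. By Proposition 1, the budgets in (a) and (b) cannot be raised by one. The two propositions also give the following.

**Corollary 3.** *Let $\tau>0$ not be an integer. There is $D_0(\tau)$ such that, in the setting of Proposition 2 with $D\ge D_0(\tau)$ and $T=\lfloor\tau D\rfloor$, every algorithm has $r_n\gtrsim_Pn^{1-\lfloor\tau\rfloor}$ and some algorithm has $r_n\lesssim_Pn^{1-\lfloor\tau\rfloor}$.*

The number $2D+1$ arises as follows. To match the MLE, the queried log-densities must asymptotically span the $D$ score functions at $\theta^*$. The scores have poles at the complex zeros of $M_{\theta^*}$. The first $D$ queries are chosen before $\theta^*$ can be located, so they miss these zeros. The later queries must produce $D$ independent poles, and they cannot do so without also producing a logarithmic singularity. This takes $D+1$ more queries.

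The threshold depends on the model. For a single Gaussian, $D$ evaluations reveal the sufficient statistics and hence the exact MLE.

## 4 AN EXAMPLE

The experiments of Anonymous (n.d.) use $k=d=2$. Table 1 specializes our results to this case.

**Table 1:** Optimal regret for two components in the plane, in the setting of Proposition 2.

| Model | $D$ | Order $n$ | Order $1$ | $O_P(1/n)$ |
|---|---|---|---|---|
| Shared | 12 | $T\le11$ | $13\le T\le24$ | $T\ge26$ |
| Free | 13 | $T\le12$ | $14\le T\le26$ | $T\ge28$ |

At each omitted budget, the better of the two neighboring rates is achieved with positive probability. Part (c) adds nothing in this example, since it meets Proposition 1 only when $D$ exceeds about $1225j^3$.

## 5 CONCLUSION

For large samples from a Student's t mixture under Assumption 1, a random design followed by scoring is within one evaluation of optimal, both for consistency and for equivalence to the MLE. For each fixed higher accuracy it is within $O(\sqrt D)$ evaluations of optimal. No choice of surrogate can save more.

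Our lower bounds are asymptotic and give no explicit sample size. We have not determined the exact thresholds for $j\ge2$, nor whether $D$ and $2D+1$ evaluations can succeed with probability one on every search space. Gaussian and skewed components remain open, as does the free model without the restriction in Assumption 1.

## REFERENCES

D. W. K. Andrews. Equivalence of the higher order asymptotic efficiency of k-step and extremum statistics. *Econometric Theory*, 18, 2002.

Anonymous. Estimation and clustering in finite mixture models: Bayesian optimization as an alternative to EM. Manuscript under review, n.d.

E. Bierstone and P. D. Milman. Semianalytic and subanalytic sets. *Publications Mathématiques de l'IHÉS*, 67, 1988.

G. Cheng. How many iterations are sufficient for semiparametric estimation? arXiv:1009.2111, 2010.

I. Diakonikolas, D. M. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

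H. Flanders. On spaces of linear transformations with bounded rank. *Journal of the London Mathematical Society*, 37, 1962.

K. G. Jamieson, R. D. Nowak, and B. Recht. Query complexity of derivative-free optimization. arXiv:1209.2434, 2012.

A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

D. Krieg, E. Novak, and M. Ullrich. How many continuous measurements are needed to learn a vector? arXiv:2412.06468, 2024.

L. Le Cam. On the asymptotic theory of estimation and testing hypotheses. *Third Berkeley Symposium*, 1956.

P. M. Robinson. The stochastic difference between econometric statistics. *Econometrica*, 56, 1988.

M. Rosenlicht. Integration in finite terms. *American Mathematical Monthly*, 79, 1972.

E. D. Sontag. For differential equations with r parameters, 2r+1 experiments are enough for identification. *Journal of Nonlinear Science*, 12, 2002.

N. Srinivas, A. Krause, S. M. Kakade, and M. W. Seeger. Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. *IEEE Transactions on Information Theory*, 58, 2012.

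A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.

H. Zhang, C. Zhang, Z. Qi, and Z. Lin. Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558, 2026.

## A PROOFS

Let $\mathcal E$ be the Banach space of continuous functions on $\mathbb R^d$ with finite norm
$$\|\psi\|=\sup_x\frac{|\psi(x)|}{\log(2+|x|)}+\|\psi\|_{C^2(\{|x|\le1\})}.$$
By Lemma 7, the map $\vartheta\mapsto\log M_\vartheta\in\mathcal E$ is analytic, and a regular $\theta^*$ is identifiable with $I=I(\theta^*)$ nonsingular. So $L/n$ and its derivatives are uniformly within $O_P(n^{-1/2})$ of their means (van der Vaart, 1998, Example 19.7).

Label $\theta^{\rm MLE}$ to be closest to $\theta^*$. The usual Taylor expansion gives (2), the bound $|\theta^{\rm MLE}-\theta^*|\lesssim_Pn^{-1/2}$, and $\nabla L(\theta^{\rm MLE})=0$ with probability tending to one. Whenever $|z-\theta^*|\lesssim_Pn^{-1/2}$, it also gives
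$$|z+(nI)^{-1}\nabla L(z)-\theta^{\rm MLE}|\lesssim_Pn^{-1/2}|z-\theta^{\rm MLE}|.\tag{3}$$
By dominated convergence, these facts remain true when $\theta^*$ is uniform.

### A.1 Proof of Proposition 1

*Step 1: almost every design identifies $\theta^*$.* Put $\Delta(\theta,\vartheta)=\mathcal L(\theta,\vartheta)-\mathcal L(\theta^*,\vartheta)$. If $\theta\in\tilde\Theta$ is not a relabeling of $\theta^*$, then $\Delta(\theta,\theta)-\Delta(\theta,\theta^*)$ is a sum of two positive Kullback–Leibler divergences. The analytic function $\Delta(\theta,\cdot)$ is therefore not identically zero, and its zeros have finite order.

If it vanishes at every $\vartheta_t$, there are multi-indices $\gamma_t$ with
$$\partial_\vartheta^{\gamma_t}\Delta(\theta,\vartheta_t)=0,\qquad\nabla_\vartheta\partial_\vartheta^{\gamma_t}\Delta(\theta,\vartheta_t)\ne0\qquad(t\le D+1).$$
For fixed $(\gamma_t)$, these conditions define a manifold of codimension $D+1$ in the variables $(\theta,\vartheta_1,\dots,\vartheta_{D+1})$. Since $\theta$ has only $D$ coordinates, its projection on the designs is null. There are countably many choices of $(\gamma_t)$. So, almost surely, the map $m(\theta)=(\mathcal L(\theta,\vartheta_t))_t$ takes the value $m(\theta^*)$ only at relabelings of $\theta^*$.

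*Step 2: the first estimate.* For $v\ne0$, the analytic function $\vartheta\mapsto v^\top\nabla_\theta\mathcal L(\theta^*,\vartheta)$ has derivative $v^\top Iv>0$ in direction $v$ at $\theta^*$. Its zero set is therefore null. By induction on $t$, the vectors $\nabla_\theta\mathcal L(\theta^*,\vartheta_t)$, $t\le D$, are almost surely independent.

The central limit theorem gives $|m(\hat\theta)-m(\theta^*)|\lesssim_Pn^{-1/2}$ after line 3. Compactness, Step 1 and the full rank of the Jacobian then give $\operatorname{dist}(\hat\theta,\theta^*)\lesssim_Pn^{-1/2}$.

*Step 3: scoring.* Relabel $\theta^*$ to be closest to $\hat\theta$. It is an interior point, so early stopping has vanishing probability. We have $|g-\nabla L(\hat\theta)|\lesssim_Pnh$ and $\|I(\hat\theta)-I\|\lesssim_Pn^{-1/2}$. Applying (3) $j-1$ times gives $|\hat\theta-\theta^{\rm MLE}|\lesssim_Pn^{-j/2}$, and (2) gives the claim.

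*Step 4: one evaluation fewer.* Omit $\vartheta_{D+1}$, and restrict line 3 to a closed ball with center uniform in $\tilde\Theta$ and radius uniform in $(0,1)$. By Step 2, the first $D$ coordinates of $m$ form a diffeomorphism near $\theta^*$. With positive probability, the ball contains $\theta^*$ and lies in that neighborhood. For such seeds, Steps 2 and 3 apply unchanged. □

The clustering claim follows from consistency and the law of large numbers, because ties in the Bayes rule have probability zero.

### A.2 Proof of Proposition 2

Call $\theta^*$ *generic* if it is regular and all its $\alpha_a$ are irrational. This holds almost surely.

Put $\varphi_\vartheta=\log M_\vartheta-\log M_\vartheta(0)$. To *reveal* a function $\psi$ means to disclose $\sum_i\psi(X_i)$, so evaluating $L(\vartheta)$ is the same as revealing $\varphi_\vartheta$. Let $N=D^2+2(j+2)D$. Let $\mathcal V$ be the set of linear combinations of at most $N$ functions $\partial^\gamma_\vartheta\varphi_\vartheta$, with $|\gamma|\le2$ and $\vartheta\in\tilde\Theta$. Lemma 6 provides a continuous linear map $\Phi:\mathcal E\to\mathbb R^J$ such that
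$$\|\psi\|\le C|\Phi\psi|\quad\text{for all }\psi\in\mathcal V.\tag{4}$$

A *scheme* reveals a fixed number $m\le N$ of the functions $\partial_\vartheta^\gamma\varphi_\vartheta$ in turn. Each choice is a Borel function of $\theta^*$, the seed and the earlier sums. Unlike an algorithm, a scheme may use $\theta^*$.

We may assume, for both algorithms and schemes, that the revealed functions are linearly independent. Indeed, the sum of a redundant function is already known. We then reveal instead the first nonredundant member of a fixed list of $N$ independent functions $\varphi_\vartheta$, which exists by Lemma 7. Gram–Schmidt gives $\psi_1,\dots,\psi_m\in\mathcal V$ with $\Phi\psi_1,\dots,\Phi\psi_m$ orthonormal. Given $\theta^*$ and the seed, the answers are equivalent to
$$Z_t=n^{-1/2}\sum_i\big(\psi_t(X_i)-\mathbb E_{\theta^*}\psi_t\big),\qquad t\le m,$$
where $\mathbb E_{\theta^*}\psi=\int\psi M_{\theta^*}$.

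Let $V_t=\operatorname{span}(\varphi_{\vartheta_1},\dots,\varphi_{\vartheta_t})$, adding ignored queries to the algorithm when necessary. For a space $V$, let $\Pi_V$ be the orthogonal projection onto $(\Phi V)^\perp$. Define the linear map
$$\Gamma_V(\theta):v\mapsto\Pi_V\Phi(\partial_v\varphi_\theta).$$
It measures the part of the scores at $\theta$ that $V$ misses. It is Lipschitz in $\theta$, uniformly in $V$. If $V'\supset V$ has $q$ more dimensions, singular values interlace:
$$\sigma_{l+q}(\Gamma_V)\le\sigma_l(\Gamma_{V'})\le\sigma_l(\Gamma_V).\tag{5}$$

*Step 1: proof of (a).* Let $g\in\mathbb R^D$ be any Borel function of the seed and the first $D-1$ answers. Fix the seed. For $y\in\mathbb R^{D-1}$, let $g_y(\theta^*)$ be the value of $g$ when the algorithm is told that
$$\sum_i\psi_t(X_i)=n\mathbb E_{\theta^*}\psi_t+\sqrt n\,y_t\qquad(t\le D-1).$$
The true value is $g_Z(\theta^*)$.

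For fixed $y$, the function $g_y$ is computed from $D-1$ adaptive evaluations of the analytic function $(\theta^*,\vartheta)\mapsto\mathbb E_{\theta^*}\varphi_\vartheta$. By Lemma 5, $\operatorname{Leb}\{\theta^*:|g_y(\theta^*)-\theta^*|\le\delta\}\le\omega(\delta)$, where $\omega(\delta)\to0$ and $\omega$ does not depend on $y$, $n$ or the seed.

Apply Lemma 6(ii) to the set $\{y\in[-R,R]^{D-1}:|g_y(\theta^*)-\theta^*|\le\delta\}$. Jensen's inequality and Fubini's theorem give
$$\mathbb P(|g-\theta^*|\le\delta)\le\mathbb P(|Z|>R)+C\big((2R)^{D-1}\omega(\delta)\big)^{1/2}+o(1).$$
Let $n\to\infty$, then $\delta\to0$, then $R\to\infty$. By Lemma 6(i),
$$|g-\theta^*|\gtrsim_P1.\tag{6}$$
Applying this to each relabeling of $\hat\theta$ and using (2) proves (a).

*Step 2: missing scores force regret.* Suppose that a scheme has revealed a space $V$ and has determined a point $z\in\tilde\Theta$. Reveal next the $D$ partial derivatives of $\varphi$ at $z$, and let $\zeta\in\mathbb R^D$ be the new coordinates of $Z$. Expanding these derivatives in the basis $(\psi_t)$ gives
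$$n^{-1/2}\nabla L(z)=b+B^\top\zeta.\tag{7}$$
Here $b$ and $B$ are determined before $\zeta$ is revealed. The matrix $B$ represents $\Gamma_V(z)$ in the new orthonormal vectors $\Phi\psi_t$, so it has the same singular values. Applying Lemma 6(iii) to each coordinate of (7), we obtain
$$\sigma_1(\Gamma_V(z))\lesssim_Pn^{-1/2}|\nabla L(z)|\lesssim_P\sqrt n\,|z-\theta^{\rm MLE}|.$$

Take $V=V_T$, and let $z$ be the closest point to $\theta^*$ among the relabelings of $\hat\theta$ that lie in $\tilde\Theta$. Then $|z-\theta^{\rm MLE}|\lesssim_P\operatorname{dist}(\hat\theta,\theta^{\rm MLE})$. The Lipschitz property and (2) give
$$\sigma_1\big(\Gamma_{V_T}(\theta^{\rm MLE})\big)^2\lesssim_Pr_n.\tag{8}$$

*Step 3: proof of (b).* We claim that
$$\eta:=\min\big\{\sigma_D(\Gamma_{V_D}(\theta^*)),\ \sigma_1(\Gamma_{V_{2D}}(\theta^*))\big\}\gtrsim_P1.\tag{9}$$
Since $\theta^{\rm MLE}-\theta^*\to0$ in probability, (8) and (9) prove (b).

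Consider the points $(\theta^*,\vartheta_1,\dots,\vartheta_D)\in\tilde\Theta^{D+1}$ whose queries can be extended to $2D$ linearly independent queries with $\eta\le\varepsilon$. Let $\mathcal N_\varepsilon$ be the closure of this set, and let $\mathcal N=\bigcap_{\varepsilon>0}\mathcal N_\varepsilon$.

If (9) fails, then along a subsequence $\mathbb P(\eta\le\varepsilon_n)\ge c>0$ with $\varepsilon_n\to0$. Along a further subsequence, the law of $(\theta^*,\vartheta_1,\dots,\vartheta_D)$ converges weakly to some $\rho$. The portmanteau theorem gives $\rho(\mathcal N_\varepsilon)\ge c$ for every $\varepsilon$, so $\rho(\mathcal N)\ge c$.

Under $\rho$, the point $\theta^*$ is uniform and hence generic. By Lemma 9, each $(\vartheta_1,\dots,\vartheta_D)$ is paired in $\mathcal N$ with only countably many generic $\theta^*$. A Borel set with countable sections is a countable union of Borel graphs (Kechris, 1995, Theorem 18.10). Hence
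$$c':=\rho\{\theta^*=g(\vartheta_1,\dots,\vartheta_D)\}>0$$
for some Borel $g$. By the theorems of Lusin and Tietze, we may take $g$ continuous. Along the subsequence, $\liminf\mathbb P(|g(\vartheta_1,\dots,\vartheta_D)-\theta^*|<\delta)\ge c'$ for every $\delta>0$. But $\vartheta_1,\dots,\vartheta_D$ depend on only $D-1$ answers, so this contradicts (6).

*Step 4: proof of (c).* Put $s=\lfloor\sqrt{280jD}\rfloor+1\le17.5\sqrt{jD}$, so that $T\le(j+1)D-2js$. If $D<2s$, then $T<D$ and (a) applies. Assume therefore that $D\ge2s$.

We build a scheme that interleaves the algorithm's queries with extra information. At stage $i=0,\dots,j-1$, it has revealed a space $U_i\supset V_{2D-s+i(D-2s)}$ of dimension at most $2(i+1)D$. It has also determined a point $z_i\in\tilde\Theta$ such that
$$|z_i-\theta^{\rm MLE}|\lesssim_Pn^{-(i+1)/2},\qquad n^{-i/2}\lesssim_P\sigma_s(\Gamma_{U_i}(z_i))\le\sigma_1(\Gamma_{U_i}(z_i))\lesssim_Pn^{-i/2}.\tag{10}$$
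This suffices. Indeed $U_{j-1}\supset V_T$, so (10) and the Lipschitz property give $\sigma_1(\Gamma_{V_T}(\theta^{\rm MLE}))\gtrsim_Pn^{-(j-1)/2}$, and (8) proves (c).

For $i=0$, take $U_0=V_{2D-s}$ and $z_0=\theta^*$. Then (10) follows from (5) and (9).

Now suppose that (10) holds for some $i\le j-2$. Reveal the $D$ partial derivatives of $\varphi$ at $z_i$, obtaining a space $U'$ of dimension at most $(2j-1)D$. Set $z_{i+1}=z_i+(nI)^{-1}\nabla L(z_i)$. On the event of vanishing probability that this point leaves $\tilde\Theta$, replace it by $\theta^*$. The first bound in (10) for $i+1$ follows from (3).

By (7),
$$\xi:=n^{(i+1)/2}(nI)^{-1}\nabla L(z_i)=\xi_0+A\zeta,\qquad A=n^{i/2}I^{-1}B^\top,$$
where $\xi_0$, $A$ and $U'$ are determined before $\zeta$. By (10), $\xi$ and $A$ are bounded in probability and $\sigma_s(A)\gtrsim_P1$. Hence $\xi_0$ is bounded in probability too. Since $\Gamma_{U'}(z_i)=0$, Taylor's formula gives
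$$n^{(i+1)/2}\Gamma_{U'}(z_{i+1})=H(\xi)+o_P(1),\qquad H(u)v:=\Pi_{U'}\Phi(\partial_u\partial_v\varphi_{\theta^*}).\tag{11}$$

Let $P(y)$ be the sum of the squared minors of order $D-s+1$ of $H(\xi_0+Ay)$. We claim that $P$ is a nonzero polynomial whenever $\theta^*$ is generic, $\operatorname{rank}A\ge s$, and $\Pi_{U'}$ is replaced by any orthogonal projection of corank at most $(2j-1)D$.

Suppose that $P\equiv0$. Scaling $y$ to infinity shows that $\operatorname{rank}H(u)\le D-s$ for all $u\in\operatorname{im}A$. Following Flanders (1962), choose $u_0\in\operatorname{im}A$ for which this rank is largest. Then $H(u)v\in\operatorname{im}H(u_0)$ for all $u\in\operatorname{im}A$ and $v\in\ker H(u_0)$, since otherwise $H(u_0+\varepsilon u)$ would have larger rank for small $\varepsilon\ne0$. By (4), the corresponding functions $\partial_u\partial_v\varphi_{\theta^*}$ span at most $(2j-1)D+D=2jD$ dimensions. But $\operatorname{im}A$ and $\ker H(u_0)$ both have dimension at least $s$, so Lemma 10 gives at least $s^2/140>2jD$ dimensions. This proves the claim.

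The coefficient norm $\|P\|$ is a continuous function of $(\theta^*,\Pi_{U'},\xi_0,A)$. This sequence is tight, and each of its weak limits almost surely satisfies the hypotheses of the claim. Hence $\|P\|\gtrsim_P1$, and Lemma 6(iii) gives $P(\zeta)\gtrsim_P1$. By the Cauchy–Binet formula,
$$P(\zeta)\le C\,\sigma_1(H(\xi))^{2(D-s)}\,\sigma_{D-s+1}(H(\xi))^2.$$
As $H(\xi)$ is bounded in probability, $\sigma_{D-s+1}(H(\xi))\gtrsim_P1$.

Finally, obtain $U_{i+1}$ from $U'$ by revealing the algorithm's next $D-2s$ queries. Then (5) and (11) give the remaining bounds in (10) for $i+1$. □

### A.3 Additional Lemmas

An *analytic family* in a Banach space is a set $F(A)$, where $A\subset\mathbb R^q$ is compact and $F$ is real analytic near $A$. Derivatives below include those of order zero.

The first lemma controls the cancellations that an algorithm can create with nearby queries. It uses resolution of singularities as in the standard form of the log-likelihood ratio of Watanabe (2009).

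**Lemma 4.** *Let $F(A)$ be an analytic family in a Banach space that injects continuously into a Hilbert space.*

*(i) There is an analytic family $\mathcal G\not\ni0$ such that each nonzero member of $F(A)$ is a multiple of a member of $\mathcal G$. Each member of $\mathcal G$ is a finite linear combination of derivatives of $F$ at a point of $A$.*

*(ii) If $a_l\to a$ in $A$ and $\lambda_lF(a_l)$ converges for some scalars $\lambda_l$, the limit is a finite linear combination of derivatives of $F$ at $a$.*

*Proof.* Splitting $A$ into finitely many compact pieces, we may assume that $F$ has a connected domain and is not identically zero. We use Hironaka's theorem in the following form (Bierstone & Milman, 1988, Corollary 4.9). A nonzero real-analytic function on a connected manifold becomes locally a monomial times a nonvanishing function after composition with a suitable proper surjective analytic map $\rho$ from a manifold.

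Apply this to the squared Hilbert norm of $F$, which is nonnegative. In local coordinates,
$$\|F(\rho(u))\|_{\rm Hilb}^2=e(u)u^{2\gamma},\qquad e>0.$$
Each Hilbert coordinate of $F\circ\rho$ is $O(|u^\gamma|)$ and is therefore divisible by $u^\gamma$. By injectivity, the Banach-valued Taylor series is divisible by $u^\gamma$ as well. So $F(\rho(u))=u^\gamma G(u)$, with $G$ analytic and nowhere zero.

Finitely many closed coordinate boxes cover the compact set $\rho^{-1}(A)$. Let $\mathcal G$ consist of the values of the maps $G$ at the points of $\rho^{-1}(A)$ in these boxes. At any $u$, the vector $G(u)$ is a multiple of $\partial^{\gamma'}(F\circ\rho)(u)$, where $\gamma'$ keeps the entries of $\gamma$ at which $u$ vanishes. The chain rule now gives (i).

For (ii), assume that the limit is nonzero, and lift a subsequence of $(a_l)$ to $u_l\to u$ in one box. Then $\lambda_lF(a_l)$ is a multiple of $G(u_l)$, and $G(u_l)\to G(u)\ne0$. So the limit is a multiple of $G(u)$. □

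**Lemma 5.** *Let $F(\theta,a)$ be a real-analytic scalar function near $K\times A$, where $K\subset\mathbb R^D$ and $A$ are compact. There is a function $\omega$, with $\omega(\delta)\to0$ as $\delta\to0$, with the following property. If a Borel procedure evaluates $F(\theta,\cdot)$ at $D-1$ adaptively chosen points of $A$ and returns $g(\theta)\in\mathbb R^D$, then*
$$\operatorname{Leb}\{\theta\in K:|g(\theta)-\theta|\le\delta\}\le\omega(\delta).$$

*Proof.* We use induction on $D$. For $D=1$, the output is constant and $\omega(\delta)=2\delta$ works.

For $D\ge2$, we may assume that $K$ is a cube, with center $\theta_0$. Apply Lemma 4 to $F(\cdot,a)-F(\theta_0,a)$ in the space of bounded holomorphic functions on a small convex complex neighborhood of $K$. This space injects into $L^2(K)$. The first query is then equivalent to evaluating a nonconstant member $G(\cdot,u)$ of a fixed analytic family. If the query is constant, we give the procedure the first coordinate of $\theta$ instead, and we add this function to the family.

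As $\varepsilon\to0$,
$$\beta(\varepsilon):=\sup_u\operatorname{Leb}\{\theta\in K:|\nabla_\theta G(\theta,u)|<\varepsilon\}\to0.$$
Otherwise, by compactness, some $\nabla_\theta G(\cdot,u)$ would vanish on a set of positive measure, and hence identically.

Cover the compact set of pairs $(\theta,u)$ with $|\nabla_\theta G|\ge\varepsilon$ by finitely many charts from the inverse function theorem. In each chart, $\theta=\Psi(\theta',y,u)$, where $y=G(\theta,u)$ and $\theta'$ consists of $D-1$ coordinates of $\theta$. We choose the charts so that $\Psi$ is analytic near a closed box, and so has bounded Jacobian.

Fix $u$ and the first answer $y$. The remaining $D-2$ queries evaluate $\theta'\mapsto F(\Psi(\theta',y,u),a)$, which is analytic with $(y,u,a)$ in a compact set. Apply the induction hypothesis to $\theta'$, integrate over $y$, and sum over the charts. The measure in question is at most $\beta(\varepsilon)+\omega_\varepsilon(\delta)$, where $\omega_\varepsilon(\delta)\to0$ uniformly over procedures. Let $\delta\to0$ and then $\varepsilon\to0$. □

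**Lemma 6.** *There is a continuous linear map $\Phi$ satisfying (4), and the set $\mathcal U=\{\psi\in\mathcal V:|\Phi\psi|=1\}$ is relatively compact in $\mathcal E$. The following hold uniformly over $\theta^*\in\tilde\Theta$, seeds and schemes of length $m$.*

*(i) $\mathbb E|Z|\le C$.*

*(ii) $\mathbb P(Z\in S)\le C\operatorname{Leb}(S)^{1/2}+o(1)$, uniformly over Borel sets $S\subset\mathbb R^m$.*

*(iii) Let $\zeta$ be the last $D$ coordinates of $Z$. If $P$ is a polynomial of bounded degree whose coefficients are determined before $\zeta$, then $\|P\|\lesssim_P|P(\zeta)|$.*

*Proof.* The set $\mathcal V$ consists of multiples of members of an analytic family. Let $\mathcal G$ be the family given by Lemma 4. Each $\psi\in\mathcal G$ is a nonzero analytic function on $\mathbb R^d$ with $\psi(0)=0$. So $\int\nabla\psi\cdot\chi\ne0$ for some smooth vector field $\chi$ with compact support in the open unit ball. By compactness of $\mathcal G$, finitely many such fields $\chi_1,\dots,\chi_J$ make
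$$\Phi\psi=\Big(\int\nabla\psi\cdot\chi_l\Big)_{l\le J}$$
bounded away from zero on $\mathcal G$. This proves (4).

It also places $\mathcal U$ in the compact set $\{\lambda\psi:|\lambda|\le C,\ \psi\in\mathcal G\}$. That set is a Lipschitz image of a bounded finite-dimensional set, with envelope $C\log(2+|x|)$. The envelope is square integrable uniformly in $\theta^*$. The bracketing maximal inequality (van der Vaart, 1998, Example 19.7 and Corollary 19.35) bounds the expected supremum of the empirical process over such a class, which proves (i).

*Perturbing the sample.* For $g$ in the unit ball of $\mathbb R^J$, put
$$X_i(g)=X_i+n^{-1/2}\sum_lg_l\,\frac{\chi_l(X_i)}{M_{\theta^*}(X_i)}.$$
For large $n$, this map is a diffeomorphism that equals the identity outside the unit ball. The density $q_g$ of $X_i(g)$ satisfies $|q_g/M_{\theta^*}-1|\le Cn^{-1/2}$, so
$$\int\frac{M_{\theta^*}^2}{q_g}=1+\int\frac{(M_{\theta^*}-q_g)^2}{q_g}\le1+\frac Cn.$$
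Let $Z(g)$ be the result of running the scheme on the perturbed sample. The Cauchy–Schwarz inequality gives
$$\mathbb P(Z\in S)^2\le C\,\mathbb P(Z(g)\in S)\quad\text{for every }|g|\le1.\tag{12}$$

Uniformly in $\psi\in\mathcal U$ and $g$, the $C^2$ bound and the same maximal inequality give
$$\frac{\partial}{\partial g_l}\,n^{-1/2}\sum_i\psi(X_i(g))=\frac1n\sum_i\frac{\nabla\psi(X_i(g))\cdot\chi_l(X_i)}{M_{\theta^*}(X_i)}=(\Phi\psi)_l+O_P(n^{-1/2}).$$
So, outside an event of probability $o(1)$, the answers have the form
$$Z_t(g)=\langle e_t,g\rangle+\eta_t(g).$$
Here the $e_t=\Phi\psi_t$ are orthonormal, each function $\eta_t$ is $2^{-m}$-Lipschitz, and $(e_t,\eta_t)$ is selected by the earlier answers. We extend $\eta_t$ to $\mathbb R^J$ by composing it with the projection onto the unit ball.

*A volume bound.* We show by induction on $m$ that any system of this form satisfies
$$\operatorname{Leb}\{|g|\le1:Z(g)\in S\}\le2^mv_{J-m}\operatorname{Leb}(S),$$
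where $v_q$ is the volume of the unit ball of $\mathbb R^q$. The case $m=0$ is trivial.

Write $g=\lambda e_1+g'$ with $g'\perp e_1$. For fixed $g'$, the first answer $y$ increases in $\lambda$ with slope at least $1/2$. Its inverse $\lambda(y,g')$ is $2$-Lipschitz in $y$ and $1$-Lipschitz in $g'$. For fixed $y$, the later answers are $\langle e_t,g'\rangle+\eta_t(\lambda(y,g')e_1+g')$, and the last term is $2^{-(m-1)}$-Lipschitz in $g'$. Apply the induction hypothesis to the section of $S$ at $y$, and integrate using $d\lambda\le2\,dy$. This proves the volume bound.

Averaging (12) over $g$ now proves (ii).

For (iii), compactness of the unit sphere of polynomials shows that, for each $R$,
$$\sup_{P\ne0}\operatorname{Leb}\{y\in[-R,R]^D:|P(y)|<\delta\|P\|\}\to0\quad\text{as }\delta\to0.$$
Combine this with Fubini's theorem, (i) and (ii). □

### A.4 Properties of Student's t Mixtures

We repeatedly use one observation. On almost every line through the origin, finitely many distinct admissible quadratics restrict to distinct real quadratics with no real root and with value $1$ at the origin. Their complex roots are therefore simple and pairwise distinct. We call such a line *good*.

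With $Y_a=Q_a^{-\alpha_a}$, differentiating (1) at a regular point gives
$$\partial_vM_{\theta^*}=\sum_aw_aY_a\ell_a(v),\qquad\ell_a(v)=\frac{A_a}{Q_a}+b_a\log Q_a,\tag{13}$$
where $b_a=-\partial_v\alpha_a$, and $A_a=(\partial_vw_a/w_a)Q_a-\alpha_a\partial_vQ_a$ has degree at most two.

**Lemma 7.** *The map $\vartheta\mapsto\log M_\vartheta\in\mathcal E$ is analytic near $\Omega$, and $\mathcal L$ is analytic near $\Omega\times\Omega$. If $\theta^*$ is regular, then $M_\theta=M_{\theta^*}$ only for relabelings $\theta$ of $\theta^*$, and $I(\theta^*)$ is nonsingular. The functions $\varphi_\vartheta$, $\vartheta\in\tilde\Theta$, span an infinite-dimensional space.*

*Proof.* Fix $\vartheta_0\in\Omega$, and let a complex $\vartheta$ tend to $\vartheta_0$. Each $Q_a(x)/(1+|x|^2)$ converges uniformly in $x$ to a function bounded away from $0$ and $\infty$. Write
$$\log M_\vartheta=-\alpha_1\log Q_1+\log\sum_aw_aQ_1^{\alpha_1}Q_a^{-\alpha_a}.$$
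Each $\alpha_1-\alpha_a$ is either identically zero or has negative real part near $\vartheta_0$. So the sum also converges uniformly in $x$, to a function bounded away from $0$ and $\infty$.

It follows that $\log M_\vartheta(x)$ is holomorphic on a neighborhood of $\vartheta_0$ independent of $x$, where it is bounded by $C\log(2+|x|)$. It is also jointly holomorphic for $x$ near the unit ball. Cauchy's estimates give analyticity in $\mathcal E$. For complex $\theta$ near a point of $\Omega$, we have $|M_\theta(x)|\le C(1+|x|)^{-d-c}$ for some $c>0$. Hence $\mathcal L$ is analytic.

Functions $Q^{-\alpha}$ with distinct pairs $(Q,\alpha)$, $\alpha>0$, are linearly independent. To see this, continue a relation along a good line to a root of $Q$, where the term with the largest exponent dominates. This gives identifiability.

If $\partial_vM_{\theta^*}=0$, then (13) forces $\ell_a(v)\to0$ at a root of $Q_a$ on any good line. Thus $b_a=0$, and $A_a$ has double zeros at this root and its conjugate, so $A_a=0$. Since $Q_a(0)=1$, we get $\partial_vw_a=0$ and $\partial_vQ_a=0$. The parameter is a smooth function of $(w_a,Q_a,\alpha_a)_a$, so $v=0$.

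Finally, a finite-dimensional span would contain all derivatives of $\varphi$ in $\pi_1$ at a regular point. Up to nonzero factors and additive constants, these are the powers of the nonconstant function $(f_1-f_k)/M_{\theta^*}$, where $f_a$ is the density of component $a$. These powers are linearly independent modulo constants. □

For irrational $\alpha$, let $\Lambda\ni1$ be a $\mathbb Q$-subspace with $\mathbb R=\Lambda\oplus\mathbb Q\alpha$. For admissible $Q$, let $\mathbb K(Q,\alpha)$ be the field of functions generated over $\mathbb R$ by:

- the coordinates $x_1,\dots,x_d$ and the logarithms of all admissible quadratics;
- all real powers of the admissible quadratics other than $Q$;
- the powers $Q^\beta$ with $\beta\in\Lambda$.

This field is closed under differentiation in $x$.

**Lemma 8.** *For any choice of $\Lambda$, the function $Q^{-\alpha}$ is transcendental over $\mathbb K(Q,\alpha)$. If $\theta^*$ is generic, the functions $Y_a$, $\log Q_a$ and $x_l$ are algebraically independent, and*
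$$\partial_vM_{\theta^*}=\ell_1(v)M_{\theta^*}+\kappa(v),\qquad\kappa(v):=\sum_{a\ge2}w_aY_a\big(\ell_a(v)-\ell_1(v)\big),\tag{14}$$
*where $\kappa(v)\in\mathbb K(Q_1,\alpha_1)$ is nonzero for $v\ne0$.*

*Proof.* Suppose that $\sum_lc_lQ^{-l\alpha}=0$ with $c_l\in\mathbb K(Q,\alpha)$ not all zero. After clearing denominators, each $c_l$ is a finite sum of terms $hQ^\beta(\log Q)^i$. Here $\beta\in\Lambda$, and $h$ is a polynomial in $x$ and in powers and logarithms of other quadratics.

Restrict to a good line on which some $c_l$ is nonzero, and continue analytically to a punctured disc around a root of $Q$. The functions $h$ are holomorphic in the whole disc. Under continuation once around the root, $c_lQ^{-l\alpha}$ is a sum of generalized eigenvectors with eigenvalues in $\exp(2\pi\mathrm i(\Lambda-l\alpha))$. These sets are disjoint for different $l$. So every $c_l$ vanishes on the line, a contradiction.

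On a good line, continuation also shifts the $\log Q_a$ independently by arbitrary multiples of $2\pi\mathrm i$. So they satisfy no nontrivial polynomial relation over $\mathbb R(x)$. Each $Y_a$ is transcendental over a field containing all the other listed functions. This proves algebraic independence.

Identity (14) follows from (13). If $\kappa(v)=0$, independence gives $\ell_a(v)=\ell_1(v)$ and $b_a=0$ for all $a$. Then $A_1/Q_1=A_2/Q_2$ with $Q_1$ and $Q_2$ coprime, so $\ell_1(v)$ is constant. Integrating (14) shows that this constant is zero. Hence $\partial_vM_{\theta^*}=0$, and $v=0$ by Lemma 7. □

The next proof compares orders of poles, as in the Liouville theory of elementary integrals (Rosenlicht, 1972).

**Lemma 9.** *Let $\mathcal N$ be the set in Step 3 of Section A.2. For any $\vartheta_1,\dots,\vartheta_D\in\tilde\Theta$, only countably many generic $\theta^*$ satisfy $(\theta^*,\vartheta_1,\dots,\vartheta_D)\in\mathcal N$.*

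*Proof.* *(i) The exceptional set.* Let $E$ be the countable $\mathbb Q$-span of $1$ and the exponents of $\vartheta_1,\dots,\vartheta_D$. For each irrational $\alpha$, fix the space $\Lambda$ so that $E\subset\Lambda$ whenever $\alpha\notin E$.

For generic $\theta^*$, write $\mathbb K=\mathbb K(Q_1,\alpha_1)$ and $Y=Y_1$. Then
$$M^*:=M_{\theta^*}=w_1Y+R,\qquad R\in\mathbb K\setminus\{0\}.$$
By Lemma 8, $\mathcal R_q=\mathbb K[Y^{1/q},Y^{-1/q}]$ is a ring of Laurent polynomials, and hence a principal ideal domain. It is closed under differentiation in $x$. For a suitable integer $q$, it contains any given finite set of mixtures $M_\vartheta$ together with all their parameter derivatives.

Call $\theta^*$ *exceptional* if $M^*$ shares an irreducible factor $p$ with some $M_{\vartheta_t}$, $t\le D$, in some $\mathcal R_q$. In that case $M_{\vartheta_t}\notin\mathbb K$. So $Q_1$ is one of the quadratics of $\vartheta_t$, and $\alpha_1\in E$. This leaves countably many choices of $(Q_1,\alpha_1,q,p)$, with $p$ taken up to units.

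Each $p$ divides at most one element $Y+c$ with $c\in\mathbb K$. The function $M^*/w_1$ has this form, and it determines $\theta^*$ up to relabeling. So there are countably many exceptional points. It remains to show that no other generic $\theta^*$ satisfies $(\theta^*,\vartheta_1,\dots,\vartheta_D)\in\mathcal N$. Suppose that one does.

*(ii) Limit spaces.* By definition of $\mathcal N$, there is a sequence of parameters and of $2D$ independent queries along which $\eta\to0$, with the parameter and the first $D$ queries converging to $(\theta^*,\vartheta_1,\dots,\vartheta_D)$. Pass to a subsequence along which the other queries converge, to $\vartheta_{D+1},\dots,\vartheta_{2D}$. By Lemma 6, we may also assume that the orthonormalized functions $\psi_1,\dots,\psi_{2D}$ converge in $\mathcal E$.

Let $W$ and $V$ be the spans of the first $D$ limits and of all $2D$ limits. They have dimensions $D$ and $2D$, and $V$ contains every $\varphi_{\vartheta_t}$. Apply Lemma 4(ii) to the map $(c_t,\vartheta_t)_t\mapsto\sum_tc_t\varphi_{\vartheta_t}$. It shows that members of $W$ are finite combinations of derivatives of $\varphi$ at $\vartheta_1,\dots,\vartheta_D$. The same holds for $V$ with $\vartheta_1,\dots,\vartheta_{2D}$.

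Let $\mathcal S=\{\partial_v\varphi_{\theta^*}:v\in\mathbb R^D\}$, which has dimension $D$. From $\eta\to0$ and (4), we obtain
$$\mathcal S\cap W\ne\{0\}\qquad\text{or}\qquad\mathcal S\subset V.\tag{15}$$

*(iii) Orders of poles.* Choose $q$ so that $\mathcal R_q$ contains all $2D$ mixtures $M_{\vartheta_t}$. Let $p$ be an irreducible factor of $M^*$, and let $\operatorname{ord}$ be the order of vanishing at $p$ in the field of fractions.

Since $Y\notin\mathbb K$, some coordinate derivative $h\mapsto h'=\partial h/\partial x_l$ has $(R/Y)'\ne0$. Then
$$(M^*)'-\frac{Y'}{Y}M^*=R'-R\frac{Y'}{Y}$$
is a nonzero element of $\mathbb K$, so $p\nmid(M^*)'$. It follows that $\operatorname{ord}M^*=1$ and $p\nmid p'$. Hence $\operatorname{ord}h'=\operatorname{ord}h-1$ when $\operatorname{ord}h\ne0$, and $\operatorname{ord}h'\ge0$ when $\operatorname{ord}h\ge0$. This has three consequences.

1. If $p\nmid M_{\vartheta_t}$, every derivative $\psi$ of $\varphi$ at $\vartheta_t$ has $\operatorname{ord}\psi'\ge0$.
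2. If $p\mid M_{\vartheta_t}$, then $\varphi_{\vartheta_t}'=M_{\vartheta_t}'/M_{\vartheta_t}$ has order $-1$.
3. By (14), every nonzero $\psi\in\mathcal S$ has order $-1$, so $\operatorname{ord}\psi'=-2$.

Since $\theta^*$ is not exceptional, item 1 gives $\operatorname{ord}\psi'\ge0$ for all $\psi\in W$. By item 3, $\mathcal S\cap W=\{0\}$. So (15) gives $\mathcal S\subset V$, and counting dimensions gives $V=W\oplus\mathcal S$.

Consequently no $\psi\in V$ has $\operatorname{ord}\psi'=-1$. By item 2, $p$ divides none of the $2D$ mixtures $M_{\vartheta_t}$. Item 1 then gives $\operatorname{ord}\psi'\ge0$ for all $\psi\in V$. This contradicts item 3, because $\mathcal S\subset V$. □

**Lemma 10.** *Let $\theta^*$ be generic, and let $\mathcal A,\mathcal B\subset\mathbb R^D$ be subspaces of dimension at least $s$. Then the functions $\partial_u\partial_v\varphi_{\theta^*}$, with $u\in\mathcal A$ and $v\in\mathcal B$, span at least $s^2/140$ dimensions.*

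*Proof.* The function $M_{\theta^*}^2\,\partial_u\partial_v\varphi_{\theta^*}$ is a polynomial in $Y_1$ over $\mathbb K(Q_1,\alpha_1)$. By (14), its remainder modulo $M_{\theta^*}$ is $-\kappa(u)\kappa(v)$. Taking remainders is linear, so it suffices to bound the span of these products from below.

By Lemma 8, we may treat $Y_2,\dots,Y_k$, $\log Q_1,\dots,\log Q_k$, $x_1,\dots,x_d$ as independent variables. Order monomials lexicographically, with the variables in this order. Define the leading monomial of a quotient as the quotient of the leading monomials. Leading monomials multiply, and a finite-dimensional real space of rational functions has as many leading monomials as its dimension. Since $\kappa$ is injective, $\kappa(\mathcal A)$ and $\kappa(\mathcal B)$ each have at least $s$ of them.

Every $Q_a$ has leading monomial $x_1^2$. By (13) and (14), the leading monomial of a nonzero $\kappa(v)$ is therefore either $Y_a\log Q_b$, or $Y_ax^\beta/x_1^4$ with $|\beta|\le4$.

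A product of two such monomials has at most $140$ ordered factorizations of this kind. There are at most two ways to distribute the factors $Y_a$. If a logarithm occurs, there are at most two ways to distribute the rest. Otherwise, padding each $x^\beta$ to degree four with a dummy variable shows that there are at most $\binom84=70$ ways. So the products $\kappa(u)\kappa(v)$ have at least $s^2/140$ distinct leading monomials. □
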